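\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\title{Approximation Thresholds for Minimizing the Makespan on Identical Parallel Machines with a Loading--Unloading Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A single server loads each of $n$ jobs onto one of $m$ identical machines and must
unload it as soon as its processing ends. We ask, for fixed $m$, when the minimum
makespan can be approximated arbitrarily well. If all loading and unloading
operations take the same integer time $s$, the two-machine problem has an efficient
polynomial-time approximation scheme, even when $s$ is part of the input. For every
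fixed $m\ge3$, the answer depends on the size of $s$. On instances with
$s\le n^{\theta}$, there is a polynomial-time approximation scheme if $\theta<1$,
whereas approximation within an absolute constant greater than one is NP-hard if
$\theta>1$. With job-dependent loading and unloading times, a hardness bound of this
kind holds already for two machines.
\end{abstract}
\noindent\textbf{Keywords:} Scheduling; Parallel machines; Common server;
Loading--unloading operations; Approximation schemes; Inapproximability.

\section{Introduction}
\label{sec:intro}

On a fixed number of identical machines, the classical makespan problem can be solved
to any desired accuracy in polynomial time. The reason is that processing times may
be rounded: a small change in one job causes only a small change in the schedule.
This may fail when the machines depend on a shared device that has to visit every job
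twice, at a prescribed distance in time. A robot that must remove a part from a
furnace as soon as the treatment ends is a typical example.

We consider $m$ identical machines and one server. Job $J_j$ is loaded by the server
in time $s_j$, processed for time $p_j$, and unloaded by the server in time $t_j$.
The three stages follow each other without waiting, and the job holds its machine
throughout. Our main subject is problem $Pm,S1\mid s_j=t_j=s\mid C_{\max}$, in which
all server operations have a common integer length $s$.

For two machines, \citet{hw2026a} showed that the performance of the
longest-processing-time rule (LPT) depends on $s$, and they traced this to the
granularity of the ratios $p_j/s$. Their work raises the question whether such losses
belong to the particular rule or to the problem itself. We show that on two machines
they can be avoided entirely. From three machines on, granularity becomes an obstacle
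for every polynomial-time algorithm, and we locate the order of magnitude of $s$ at
which this happens.

Earlier work falls into three groups: models without an unloading operation,
loading--unloading models, and coupled tasks. Without a server, approximation schemes
are due to \citet{sahni1976} for fixed $m$ and to \citet{hs1987} for arbitrary $m$.
The complexity of problems with a server that only loads was studied by
\citet{kw1997}, \citet{hall2000} and \citet{brucker2002}.

For a loading--unloading server and two machines, \citet{jiang2015} proved that
Algorithm LPT has the ratio $4/3$ when $s=1$. For $s\ge2$, \citet{hw2026a} obtained
the ratio $2$ for list scheduling and the upper bound $(13s-2)/(8s)$ for Algorithm
LPT. They also proved strong NP-completeness when $s$ is part of the input. For $s=1$
and $m\ge3$, \citet{hw2026b} gave the bound $5/2$ on three machines and an LPT bound
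that tends to $3-2/m$ as $n$ grows. \citet{elidrissi2024} developed exact and
heuristic methods for two machines with job-dependent server times. We are not aware
of a published approximation scheme, or of a result excluding one, for any of these
problems.

If the number of machines is unlimited, the model becomes single-machine scheduling
of coupled tasks with exact delays. There, a $7/4$-approximation is known for unit
tasks \citep{ab2007}, and ratios below $2$ are NP-hard for job-dependent tasks
\citep{ak2007}. The latter result does not settle our questions, since it neither
bounds the number of jobs in progress nor assumes a common server time.

We make three contributions, which are summarised in Table~\ref{tab:results}. As
usual, a polynomial-time approximation scheme (PTAS) is called efficient (an EPTAS)
if the degree of its running time does not depend on the accuracy.

\begin{table}[ht]
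\centering
\begin{tabular}{lcc}
\hline
Server times & $m=2$ & fixed $m\ge3$\\
\hline
common, $s$ fixed & EPTAS & EPTAS\\
common, $s\le n^{\theta}$ with fixed $\theta<1$ & EPTAS & PTAS\\
common, $s\le n^{\theta}$ with fixed $\theta>1$, or $s$ arbitrary & EPTAS & no PTAS\\
job-dependent $s_j$ and $t_j$ & no PTAS & no PTAS\\
\hline
\end{tabular}
\caption{Results of this paper. The negative entries assume $\mathrm P\ne\mathrm{NP}$.}
\label{tab:results}
\end{table}

First, we prove that there is an absolute constant $\eps_0>0$ such that, for every
fixed $m\ge3$ and $\theta>1$, approximating the equal-time problem within $1+\eps_0$
is NP-hard for $s\le n^\theta$ (Theorem~\ref{thm:three}). This holds although each job
is described by a single number. The mechanism is that jobs with $p_j=2s$ interlock
into rigid chains. A schedule that keeps the server almost always busy must then
satisfy many exact equations among the other processing times.

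Second, we show that job-dependent loading and unloading times rule out a PTAS on
two machines, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:general}).

Third, we give the complementary algorithms. For fixed $m$ and $\eps>0$, we compute in
polynomial time a schedule of makespan at most $(1+\eps)C^*+Ks^2$, where $C^*$ is the
optimum and $K$ depends only on $m$ and $\eps$ (Theorem~\ref{thm:additive}). As
$C^*\ge2sn$, this is a PTAS when $s$ grows more slowly than $n$. For two machines, we
obtain an EPTAS with no restriction on $s$ (Theorem~\ref{thm:two}).

Several tools are borrowed. Both reductions start from the matching gap of
\citet{petrank1994}. The algorithms use a configuration linear program, the linear
grouping of \citet{fl1981}, and the separation of job sizes by a light middle range
\citep{sw1998}. The two roles of a job on two machines already appear in the hardness
proof of \citet{hw2026a}. Work related to our numerical matching lemma is discussed
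after its statement.

Section~\ref{sec:prelim} introduces the notation. Section~\ref{sec:hard} contains the
hardness results, and Section~\ref{sec:schemes} the approximation schemes.
Section~\ref{sec:conclusion} lists the cases that remain open. The numerical matching
lemma is proved in the appendix.

\section{Problem definition and preliminaries}
\label{sec:prelim}

All times $s_j,p_j,t_j$ are positive integers. Except in
Section~\ref{sec:general}, we have $s_j=t_j=s$. The execution length of $J_j$ is
$e_j=s_j+p_j+t_j$, and $E=\sum_j e_j$. We write $L_j$ and $U_j$ for the loading and
unloading of $J_j$, and the word \emph{operation} always refers to one of these. Time
intervals are half-open.

A job is \emph{open} from the start of its loading to the end of its unloading.
Intervals that cover no point more than $m$ times can be distributed over $m$
machines. Hence start times are feasible if and only if the operations are disjoint
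and at most $m$ jobs are open at any time. In the equal-time case, the machine and
server loads give
\begin{equation}
C^*\ge E/m,\qquad C^*\ge2sn.
\label{eq:lb}
\end{equation}
Any set of jobs can be appended to a schedule, one job after another, at the cost of
their total execution length.

The sequence of all operations is the \emph{server order}. The interval between two
consecutive operations is a \emph{gap}; it may have length zero. The \emph{width} of
an order is the largest number of jobs open in one gap. An operation is \emph{inside}
$J_j$ if it lies between $L_j$ and $U_j$. A feasible schedule is thus an order of width
at most $m$, together with non-negative gap lengths such that, for every $j$,
\begin{equation}
p_j=(\text{total length of the operations inside }J_j)
+(\text{total length of the gaps in which }J_j\text{ is open}).
\label{eq:realise}
\end{equation}
We then say that the gap lengths \emph{realise} the order. In terms of start times,
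these are difference constraints with integer data. If an order can be realised, a
shortest realisation can therefore be chosen integral and found in polynomial time.

Call a job a \emph{passenger} if no operation is inside it, and a \emph{carrier}
otherwise.

\begin{lemma}[Perturbation on two machines]
\label{lem:perturb}
Suppose that an order of width at most two is realised in length $C$. Increase the
processing time of each carrier $J_j$ by some $\delta_j\ge0$, and decrease the
processing times of the passengers to arbitrary positive values. Then the same order
can be realised in length at most $C+\sum_j\delta_j$.
\end{lemma}

\begin{proof}
For a passenger, we move the unloading earlier. For a carrier $J_j$, it suffices to
find a gap in which only $J_j$ is open and to lengthen it by $\delta_j$. If no other
job is open during $L_j$, take the gap after $L_j$. Otherwise two jobs are open after
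$L_j$, so the next operation is an unloading. It is not $U_j$, because $J_j$ is a
carrier. Take the gap after this unloading.
\end{proof}

\section{Hardness of approximation}
\label{sec:hard}

\subsection{Two matching problems}

An instance of bounded three-dimensional matching consists of disjoint sets
$V_1,V_2,V_3$ of size $q$ and $N$ triples from $V_1\times V_2\times V_3$. Every element
$v$ lies in $d_v\in\{1,2,3\}$ triples, so $q\le N\le3q$. A matching is a set of
pairwise disjoint triples.

\begin{proposition}[\citealp{petrank1994}]
\label{prop:petrank}
There is a constant $\gamma_0>0$ such that it is NP-hard to distinguish instances with
a matching of size $q$ from instances in which every matching has size at most
$(1-\gamma_0)q$.
\end{proposition}

An instance of \emph{distinct-item matching} consists of $2r$ pairwise distinct
positive integers, the \emph{items}, and a list of $r$ positive integers, the
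\emph{targets}. Targets may have equal values. A \emph{sum} consists of two different
items $x,y$ and a target $z$ with $x+y=z$. Sums are \emph{disjoint} if they share no
item and no entry of the target list.

\begin{lemma}[Numerical matching gap]
\label{lem:nm}
There is an absolute constant $\gamma>0$ with the following property. For all fixed
$\theta>1$ and $D\ge1$, it is NP-hard to distinguish instances with $r$ disjoint sums
(yes-instances) from instances with at most $(1-\gamma)r$ disjoint sums
(no-instances), even if all numbers are at most $r^\theta/D$.
\end{lemma}

Strong NP-completeness of numerical matching with distinct integers is due to
\citet{hww2008}, and gap versions of numerical matching were studied by
\citet{ch2026}. A numerical gap that combines Proposition~\ref{prop:petrank} with the
construction of \citet{behrend1946} appears in \citet{couplings2026}. We need the gap,
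distinct items and small numbers at the same time, so Appendix~\ref{app:nm} gives a
complete proof.

\subsection{Equal server times on three or more machines}

\begin{theorem}
\label{thm:three}
There is an absolute constant $\eps_0>0$ such that, for every fixed $m\ge3$ and
$\theta>1$, it is NP-hard to approximate problem
$Pm,S1\mid s_j=t_j=s\mid C_{\max}$ within the factor $1+\eps_0$ on instances with
$s\le n^\theta$. For $m=3$, this holds even if $2s\le p_j<13s$ for all jobs.
\end{theorem}

We first describe the construction for $m=3$. Fix $\eta\le\min\{1/2,\gamma/40000\}$
such that $1/\eta$ is a positive integer. Given an instance of distinct-item matching,
let $s$ be its largest number divided by $\eta$. We create
\begin{itemize}
\item an \emph{item job} with processing time $11s+x$ for each item $x$;
\item a \emph{target job} with processing time $12s+z$ for each target $z$;
\item $14r$ \emph{fillers} with processing time $2s$.
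\end{itemize}
Item jobs and target jobs are called \emph{number jobs}, and $x$ or $z$ is the
\emph{value} of the job. There are $17r$ jobs, and the server load is $34rs$. Put
$T=(34+\eta)rs$.

\begin{lemma}[Schedules from sums]
\label{lem:yes}
If there are $r$ disjoint sums, then $C^*\le T$.
\end{lemma}

\begin{proof}
For $k$ fillers and two further operations $\alpha,\beta$, define the sequence
\[
\Phi_k(\alpha,\beta)=L_1\ \alpha\ L_2U_1\ L_3U_2\ \cdots\ L_kU_{k-1}\ \beta\ U_k,
\]
with all gaps of length zero. Exactly two operations are inside each filler, and
$2k-2$ operations lie between $\alpha$ and $\beta$. For a sum $x+y=z$ with jobs
$X,Y,Z$, take $14$ new fillers and form the block
\[
\Phi_5(L_X,L_Z)\quad\langle x\rangle\quad
\Phi_4(U_X,L_Y)\quad\langle y\rangle\quad
\Phi_5(U_Z,U_Y),
\]
where $\langle x\rangle$ denotes a gap of length $x$.

Job $X$ contains $8+3=11$ operations and the gap $\langle x\rangle$. Likewise, job $Y$
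contains $11$ operations and the gap $\langle y\rangle$. Job $Z$ contains $1+10+1=12$
operations and both gaps. Thus \eqref{eq:realise} holds. Between the operations
$\alpha$ and $\beta$ of each sequence, one number job and at most two fillers are
open. Elsewhere, at most two number jobs and one filler are open. So the width is
three. The block has length $34s+z\le(34+\eta)s$, and we concatenate the $r$ blocks.
\end{proof}

For the converse, fix any feasible three-machine schedule, and let $I$ be the total
length of its gaps. At most $\lfloor p_j/s\rfloor$ operations are inside $J_j$. Call
$J_j$ \emph{regular} if this number is attained. By \eqref{eq:realise}, the gaps in
which a regular number job is open add up to its value, and a regular filler is open
only in gaps of length zero. The gaps of an irregular job add up to at least $s$.
Since at most three jobs are open in a gap, the number $b$ of irregular jobs satisfies
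\begin{equation}
b\le3I/s.
\label{eq:irregular}
\end{equation}

Two jobs are \emph{neighbours} if they are open in a common gap. A job has at most
$14$ neighbours: at most $12$ have an operation inside it, and at most two contain it
entirely. A number job is \emph{sound} if it and all its neighbours are regular. It is
\emph{good} if, in addition, all neighbours of its neighbours are regular. A number
job adjacent to a good job is therefore sound. At most $(1+14+14^2)b=211b$ number jobs
are not good.

\begin{lemma}[Local structure]
\label{lem:local}
Let $B$ be a sound number job.
\begin{enumerate}
\item[(i)] Let $A$ be a number job that is a neighbour of $B$. The operations inside
both jobs form a subsequence of (unloading, loading). Moreover, the two jobs cross:
the one loaded first is unloaded first.
\item[(ii)] There is no gap in which $B$ is the only open job.
\item[(iii)] If $B$ is good, there is no gap in which $B$ and two other number jobs
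are open.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The operations inside both jobs are consecutive. Only one further machine is
available, so loadings and unloadings alternate among them. A loading followed by an
unloading would belong to a neighbour of $B$ with no operation inside it, and such a
job is irregular. This proves the first claim. Each of $A$ and $B$ contains at least
$11$ operations, so neither is nested in the other.

(ii) By (i), a number job loaded before $B$ and adjacent to it is unloaded by one of
the first three operations inside $B$. Symmetrically, a number job loaded inside $B$
is loaded by one of the last three. Suppose that only $B$ is open in some gap. Then
all neighbours of the first kind are unloaded before this gap, and all those of the
second kind are loaded after it.

At least six operations inside $B$ lie on one side of the gap. By time reversal,
assume that they follow it. The next three operations then belong to fillers. No
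filler is open in the gap, and each of these fillers has two operations inside it.
Hence all three operations are loadings. Together with $B$, four jobs are then open, a
contradiction.

(iii) Three such jobs would all be sound and would cross pairwise. Every operation
inside the job loaded second would then also be inside one of the other two. By (i),
there would be at most four such operations, whereas there are at least $11$.
\end{proof}

Join two number jobs by a \emph{link} if they are open in a common gap of positive
length. The \emph{weight} of the link is the total length of their common gaps.

\begin{lemma}[Links and parity]
\label{lem:links}
A good job $B$ has at most one link to a job loaded earlier and at most one link to a
job loaded later. Its value is the total weight of its links. If it has two links, it
is a target job.
\end{lemma}

\begin{proof}
Two earlier number jobs linked to $B$ would both be open in the gap after $L_B$. Two
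later ones would both be open in the gap before $U_B$, since they cross $B$. Both
cases contradict Lemma~\ref{lem:local}(iii).

Consider a gap of positive length in which $B$ is open. No filler is open there,
because the neighbours of $B$ are regular. By Lemma~\ref{lem:local}(ii) and (iii),
exactly one other job is open, and it is a number job. Summing over these gaps proves
the statement about the value.

Now let $B$ be linked to an earlier job $A$ and a later job $A'$. Choose a positive
gap $g$ shared with $A$ and a positive gap $g'$ shared with $A'$. By
Lemma~\ref{lem:local}(iii), $U_A$ precedes $L_{A'}$, so $g$ precedes $g'$.

Job $A$ is sound and is open in the gap before $L_B$. By Lemma~\ref{lem:local}(ii), a
second job is open in that gap. This job is still open after $L_B$, so it must be
unloaded before $g$, where only $A$ and $B$ are open. By Lemma~\ref{lem:local}(i), the
only other operation that could lie between $L_B$ and $g$ is a subsequent loading.
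That would leave a third job open in $g$. Hence exactly one operation lies between
$L_B$ and $g$. By symmetry, exactly one lies between $g'$ and $U_B$.

Exactly two jobs are open in each of $g$ and $g'$, so the number of operations between
these gaps is even. Thus $B$ contains an even number of operations. A regular item job
contains $11$, so $B$ is a target job.
\end{proof}

\begin{lemma}[Sums from schedules]
\label{lem:no}
The matching instance has at least $r-20000\,I/s$ disjoint sums.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:links}, the links among good jobs form disjoint paths, where a
single job also counts as a path. Item jobs occur only at the ends of paths. Call a
path \emph{closed} if none of its jobs is linked to a job that is not good. At most
$14\cdot211b$ paths are not closed, and each has at most two item jobs. Hence closed
paths contain at least
\[
2r-211b-28\cdot211b=2r-6119b
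\]
item jobs.

A closed path cannot consist of one job, since values are positive. It cannot consist
of two item jobs, since both values would equal the weight of their link, and items
are distinct. So every closed path with an item job also has a target job. It has more
item jobs than target jobs only if it has the form item, target, item, and then the
excess is one. As there are only $r$ target jobs, at least $r-6119b$ closed paths have
this form.

If the links of such a path have the weights $\omega$ and $\omega'$, its values are
$\omega$, $\omega+\omega'$ and $\omega'$. They form a sum, and different paths give
disjoint sums. The claim now follows from \eqref{eq:irregular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Apply Lemma~\ref{lem:nm} with $D\ge1/\eta$, so that $s\le r^\theta\le n^\theta$. Since
$r^\theta\ge D$, we can make $r$ larger than any given constant by increasing $D$.

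Let $m=3$. A yes-instance gives $C^*\le T$. For a no-instance,
Lemma~\ref{lem:no} gives $I\ge\gamma rs/20000\ge2\eta rs$ in every schedule, and hence
\begin{equation}
C^*\ge34rs+2\eta rs=T+\eta rs.
\label{eq:gap}
\end{equation}
The ratio of the two bounds exceeds $1+\eta/35$.

For $m>3$, add $m-3$ jobs with processing time $T+(m-4)s$. For a yes-instance, load
these jobs consecutively, run the three-machine schedule during the next $T$ time
units, and unload them in the same order. The makespan is $T+2(m-3)s$.

For a no-instance, consider a schedule of makespan $T+\Delta$. The added jobs force
$\Delta\ge0$, and they are all open throughout $[\Delta,T)$. An original job that does
not lie within this interval has an operation meeting $[0,\Delta)$ or $[T,T+\Delta)$.
There are at most $2(\Delta/s+1)$ such jobs, each with $e_j\le15s$. Delete the added
jobs, and move these original jobs to the end, after time $T$. This gives a
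three-machine schedule of length at most $T+30(\Delta+s)$. By \eqref{eq:gap}, we get
$\Delta\ge\eta rs/30-s$. Since $T<35rs$, the ratio between the two cases exceeds
$1+\eta/2000$ once $r$ is large enough in terms of $m$. We may take
$\eps_0=\eta/2000$.
\end{proof}

\subsection{Job-dependent server times on two machines}
\label{sec:general}

\begin{theorem}
\label{thm:general}
For every $m\ge2$, it is NP-hard to approximate problem
$Pm,S1\mid s_j,t_j\mid C_{\max}$ within a factor smaller than $1+\gamma_0/600$, even
if all times are $O(n)$.
\end{theorem}

\begin{proof}
We reduce from Proposition~\ref{prop:petrank}. Number the triples by
$\tau=1,\ldots,N$ and the elements by $v=1,\ldots,3q$. Put $S=20q$, and write
$1^+=2$, $2^+=3$, $3^+=1$. We create three kinds of jobs:
\[
\begin{array}{l|ccc}
 & s_j & p_j & t_j\\ \hline
\text{entry job }A(\tau,\lambda) & 6S & S+3\tau & 2S+3\tau+\lambda\\
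\text{bridge job }B(\tau,v) & S+3\tau & 4S+3\tau+3v & S+3v\\
\text{exit job }Z(v,\mu) & 2S+3v-\mu & S+3v & 6S
\end{array}
\]
Each triple $\tau$ has one entry job for each \emph{level} $\lambda\in\{1,2,3\}$, and
one bridge job for each of its elements $v$. Each $v\in V_i$ has one exit job of level
$\mu=i^+$ and $d_v-1$ exit jobs of level $\mu=i$. There are $3N$ jobs of each kind.
Every level occurs $N$ times among the entry jobs and $N$ times among the exit jobs.
The server load $W=\sum_j(s_j+t_j)$ is at most $3N\cdot21S\le189qS$.

Suppose that there is a matching of size $q$. For $v\in V_i$, give $B(\tau,v)$ the
level $\lambda=i^+$ if $\tau$ is in the matching, and $\lambda=i$ otherwise. Combine it
with $A=A(\tau,\lambda)$ and a job $Z=Z(v,\lambda)$. This uses each job exactly once.
The order $L_AL_BU_AL_ZU_BU_Z$ has width two and is realised with all gaps of length
zero. Hence $C^*=W$.

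Conversely, take any schedule. Let $b$ be the number of entry and exit jobs with no
operation inside them. Their processing intervals are different gaps of length at
least $S$, so the makespan is at least $W+bS$.

All processing times are below $5S$, so no other job is open during an operation of
length $6S$. In particular, two entry jobs are never open together, and neither are
two exit jobs. Entry and exit jobs have $p_j<2S$. Such a job therefore contains at
most one operation, and this operation belongs to a bridge job $B$. For an entry job
$A$, it must be $L_B$, because $B$ is not open during $L_A$. Then $U_A$ is inside $B$.
Symmetrically, an exit job $Z$ can contain only some $U_B$, and then $L_Z$ is inside
$B$.

It follows that all but at most $b$ bridge jobs $B(\tau,v)$ are \emph{matched}: the
loading is inside an entry job $A(\tau',\lambda)$ and the unloading is inside an exit
job $Z(v',\mu)$. Different bridge jobs have different partners. Applying
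\eqref{eq:realise} to the three jobs gives
\[
\tau\le\tau',\qquad v\le v',\qquad 3\tau'+3v'+\lambda-\mu\le3\tau+3v.
\]
As $\lambda-\mu\ge-2$, we obtain $\tau'=\tau$, $v'=v$ and $\lambda\le\mu$.

The entry jobs and the exit jobs have the same total level. The same number of each,
at most $b$, is not the partner of a matched bridge job. Hence the differences
$\mu-\lambda$ of the matched bridge jobs add up to at most $2b$. So for at least
$N-3b$ triples, all three bridge jobs are matched with $\lambda=\mu$.

For such a triple, the levels at its elements in $V_1,V_2,V_3$ form a permutation
whose $i$-th entry is $i$ or $i^+$. This permutation is $(1,2,3)$ or $(2,3,1)$. At most
$N-q$ triples have the first form, since $V_1$ has only $N-q$ exit jobs of level $1$.
Triples of the second form are pairwise disjoint, since each $v\in V_i$ has only one
exit job of level $i^+$. Thus there is a matching of size at least $q-3b$.

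If every matching has size at most $(1-\gamma_0)q$, then $b\ge\gamma_0q/3$. In this
case, $C^*\ge W+\gamma_0qS/3\ge(1+\gamma_0/600)W$.
\end{proof}

\section{Approximation schemes}
\label{sec:schemes}

We return to equal server times. Fix $m$, and let $1/\eps\ge2$ be an integer. Constants
hidden in $O(\cdot)$ depend only on $m$. The letter $K$ denotes constants that depend
only on $m$ and $\eps$.

We divide time into windows. Small jobs are arranged exactly within single windows,
while large jobs merely reserve machines. The two schemes differ only in how the small
jobs are grouped.

\subsection{Job sizes and patterns}

The intervals $(a,a/\eps^2]$ with $a=8ms\,\eps^{-2i}$ and $0\le i<1/\eps$ are disjoint.
Choose one such that the jobs with $e_j$ in it have total execution length at most
$\eps E$, and call these jobs \emph{medium}. A job is \emph{small} if $e_j\le a$ and
\emph{large} if $e_j>a/\eps^2$. Put
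\[
h=a/\eps,\qquad h'=h+a=(1+\eps)h.
\]
Then $h'\le Ks$, and the number $n_L$ of large jobs satisfies
\begin{equation}
n_Lh\le\eps E.
\label{eq:nL}
\end{equation}

Let $e_{(1)}\ge e_{(2)}\ge\cdots$ be the execution lengths of the large jobs, followed
by zeros. Let $H\ge0$ be the least integer with
\begin{equation}
(H+1)\,e_{(H+1)}\le\eps E.
\label{eq:H}
\end{equation}
Since $e_{(i)}>\eps E/i$ for $i\le H$, summation gives $H<\exp(1/\eps)$. The $H$ longest
large jobs are called \emph{huge}, and the other large jobs \emph{flexible}.

Suppose that the small jobs are partitioned into classes $G_1,\ldots,G_d$. The
\emph{range} of a class is the smallest real interval containing its processing times.
A vector $c\in\mathbb Z_{\ge0}^d$ is a \emph{$k$-pattern} if there is a server order
with the following properties.
\begin{itemize}
\item It has width at most $k$, and it has $c_\ell$ job positions labelled $\ell$ for
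each $\ell$.
\item It can be realised in length at most $h'$ for every choice of processing times
from the ranges of the labels.
\end{itemize}
The zero vector is a $k$-pattern for all $k\ge0$. Every vector with at most $1/\eps$
positions is a $1$-pattern, because these jobs can run serially.

A pattern has at most $h'/(2s)\le K$ positions. For a fixed order, the vectors of
processing times that allow length at most $h'$ form a convex set, by
\eqref{eq:realise}. It is therefore enough to test the endpoints of the ranges. All
patterns can thus be listed by solving at most $K(d+1)^K$ linear systems of bounded
size.

\subsection{The linear program and its rounding}

The algorithm tries every server order $\pi$ of width at most $m$ for the huge jobs.
The $2H$ operations of $\pi$ separate \emph{phases} $i=0,\ldots,2H$. Let $\mathcal H_i$
be the set of huge jobs open in phase $i$, and put $m_i=m-|\mathcal H_i|$. For
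$0\le k\le m_i$ and each $k$-pattern $c$, a variable $y_{ikc}\ge0$ counts the windows
of phase $i$ in which $k$ machines run the pattern $c$. The program
$\mathrm{LP}(\pi)$ minimises $\sum y_{ikc}$ subject to
\begin{align}
\sum_{i,k,c}c_\ell\,y_{ikc}&\ge|G_\ell| &&(\ell=1,\ldots,d),\label{eq:lp1}\\
h\sum_{i:\,J_j\in\mathcal H_i}\ \sum_{k,c}y_{ikc}&\ge e_j+h &&(J_j\text{ huge}),\label{eq:lp2}\\
h\sum_{i,k,c}(m_i-k)\,y_{ikc}&\ge\sum_{J_j\text{ flexible}}(e_j+h).\label{eq:lp3}
\end{align}
It rounds each optimal solution as follows and returns the best schedule.

\begin{lemma}[Rounding]
\label{lem:round}
If $\mathrm{LP}(\pi)$ has the optimal value $Y$, then a schedule of makespan at most
\[
h'(Y+d+H+1)+(2m+3)\eps E
\]
can be constructed in time polynomial in the size of the instance and of the program.
\end{lemma}

\begin{proof}
A basic optimal solution has at most $d+H+1$ positive variables. Round them up, and
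create the corresponding windows, each of length $h'$. Arrange the windows by phase,
and within a phase by non-decreasing $k$. Equal windows are kept together and stored
by their multiplicity.

\emph{Reservations.} Each huge job reserves the union of the phases in which it is
open. By \eqref{eq:lp2}, this interval has length at least $e_j+h$.

For $1\le l\le m_i$, the windows of phase $i$ with $m_i-k\ge l$ form an interval, which
we call a \emph{lane}. There are at most $m(2H+1)$ lanes. Fill them one after another
with reservations of length $e_j+h$ for the flexible jobs. Whenever a job does not
fit, set it aside and move to the next lane. By \eqref{eq:lp3}, the lanes do not run
out before all flexible jobs have been treated. By \eqref{eq:H}, the jobs set aside
have total execution length at most $m(2H+1)e_{(H+1)}\le2m\eps E$. In a window with
parameter $k$, at most $m-k$ reservations overlap at any time. In particular, the
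reservations can be assigned to the $m$ machines.

\emph{Large jobs.} Place the large jobs one by one within their reservations. Each has
at least $h+1$ possible integer start times; consider the first $h+1$ of them. Its
loading then lies in a fixed interval of length $h+s$, and so does its unloading. A
large job has processing time greater than $2h-2s\ge h+s$. Hence each of the two
intervals meets at most two operations of large jobs on each machine. Each such
operation excludes fewer than $2s$ start times. Since $4m\cdot2s\le h$, some start time
causes no conflict with the large jobs already placed.

\emph{Small jobs.} By \eqref{eq:lp1}, we can assign all small jobs to pattern positions
of their own classes. Delete the unused positions, and realise each pattern within its
window. At most $m$ jobs are now open at any time. An operation of a large job meets at
most two operations of small jobs. Remove these small jobs. By \eqref{eq:nL}, their
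total execution length is at most $4an_L\le4\eps^2E\le2\eps E$.

The remaining schedule is feasible. Finally, append the medium jobs, the flexible jobs
set aside and the removed small jobs.
\end{proof}

To bound $Y$, fix an optimal schedule. Cut $[0,C^*)$ at the start and the completion of
every large job. Divide each piece into windows of length $h$ and at most one shorter
window. By \eqref{eq:nL}, the number $Y_0$ of windows satisfies
\begin{equation}
hY_0\le C^*+(2n_L+1)h\le C^*+2\eps E+h.
\label{eq:Y0}
\end{equation}
The set of open large jobs is constant within a window. The \emph{capacity} $k$ of the
window is $m$ minus the size of this set. A small job is \emph{internal} if it lies
within one window. The internal jobs of a window form a schedule of width at most $k$
and length at most $h$.

\begin{lemma}[Comparison with the optimum]
\label{lem:compare}
Suppose that every window can be given a $k$-pattern, where $k$ is its capacity, such
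that all but $n_0$ internal jobs can be assigned to distinct positions of their own
classes. Then the algorithm returns a schedule of makespan at most
\[
(1+O(\eps))\,C^*+2an_0+Ks(d+1).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the order of the huge jobs in the optimal schedule. Their starts and
completions determine the phase $i$ of each window, and $m_i-k$ is the number of
flexible jobs open in it. Let $y$ count the windows with their patterns. Then
\eqref{eq:lp2} and \eqref{eq:lp3} hold with $e_j$ in place of $e_j+h$. For each large
job, add a window with the zero pattern and with the same $i$ and $k$ as a window in
which that job is open. Now both constraints hold in full.

A small job that is not internal crosses a window boundary, so there are at most
$mY_0$ such jobs. Put them, and the $n_0$ unassigned internal jobs, into new serial
windows of phase $0$, with $1/\eps$ jobs per window. This ensures \eqref{eq:lp1}.
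Therefore,
\[
Y\le Y_0+n_L+\eps(mY_0+n_0)+1.
\]
By \eqref{eq:nL}, \eqref{eq:Y0} and $E\le mC^*$, we get
$hY\le(1+O(\eps))C^*+an_0+O(h)$. The claim follows from Lemma~\ref{lem:round}, since
$h'=(1+\eps)h\le Ks$ and $H\le K$.
\end{proof}

\subsection{Any fixed number of machines}

\begin{theorem}
\label{thm:additive}
For every fixed $m$ and $\eps>0$, there are a constant $K$ and a polynomial-time
algorithm for problem $Pm,S1\mid s_j=t_j=s\mid C_{\max}$ whose makespan satisfies
\[
C\le(1+\eps)\,C^*+Ks^2.
\]
For fixed $m$, the problem has a PTAS on instances with $s\le\sigma(n)$, for any fixed
function $\sigma(n)=o(n)$. It has an EPTAS if $s$ is fixed as well.
\end{theorem}

\begin{proof}
Put two small jobs into the same class if and only if their processing times are
equal. Each range is then a single point. So the internal jobs of a window themselves
define a $k$-pattern, and Lemma~\ref{lem:compare} applies with $n_0=0$. Processing
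times are integers, and hence $d\le a\le Ks$. After scaling $\eps$, this gives the
stated bound. Since $d\le n$, the programs have polynomial size.

If $s\le\sigma(n)$, then \eqref{eq:lb} gives $Ks^2\le K\sigma(n)C^*/(2n)$. This is at
most $\eps C^*$ unless $n$ is bounded by a constant. In that case, we find an optimal
schedule by trying all server orders. For fixed $s$, the number $d$ is bounded. So is
the number of patterns, and the running time is $f(m,s,\eps)$ times a fixed polynomial.
\end{proof}

\subsection{Two machines}

On two machines, Lemma~\ref{lem:perturb} gives every job a direction in which it may be
rounded. This direction depends on the unknown optimal schedule. However, it is needed
only in the analysis, and one partition into classes serves both directions.

\begin{theorem}
\label{thm:two}
Problem $P2,S1\mid s_j=t_j=s\mid C_{\max}$ has an EPTAS, with $s$ part of the input.
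\end{theorem}

\begin{proof}
Divide the small jobs into $\nu=a/(\eps s)$ \emph{bands} according to the value of
$\lfloor p_j/(\eps s)\rfloor$. Put
\[
\kappa=\left\lceil\frac{\eps sn}{a\nu}\right\rceil.
\]
Sort each band by processing time, breaking ties by index. Cut it into consecutive
classes of $\kappa$ jobs, the last of which may be smaller. Then
\[
d\le\nu+\frac n\kappa\le\nu+\frac{a\nu}{\eps s}\le K.
\]

Consider the windows of an optimal schedule. Classify each internal job as a carrier or
a passenger with respect to the schedule of the internal jobs of its window. In each
band, list the carriers of all windows in sorted order. Label the position of the
$i$-th carrier with the class of the $(i+\kappa)$-th carrier. This is a later class of
the same band. If the position originally had the processing time $p$, the range of
its label is therefore contained in $[p,p+\eps s]$.

Similarly, list the passengers of the band in sorted order, and label the position of
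the $i$-th with the class of the $(i-\kappa)$-th. This is an earlier class, so every
value in its range is at most the original processing time. Positions for which the
shifted index does not exist receive no label.

A window has at most $h/(2s)$ positions. Choose any processing times from the ranges of
the labels, and leave the unlabelled positions unchanged. By Lemma~\ref{lem:perturb},
the original order of the window can be realised in length at most
\[
h+\eps s\cdot\frac h{2s}\le h'.
\]
After deleting the unlabelled positions, we thus have a $k$-pattern, where $k$ is the
capacity of the window.

Every internal job has supplied a label of its own class, except for the first $\kappa$
carriers and the last $\kappa$ passengers of each band. Hence
Lemma~\ref{lem:compare} applies with $n_0\le2\kappa\nu$. By \eqref{eq:lb},
\[
an_0\le2\eps sn+2a\nu\le\eps C^*+Ks.
\]
The makespan is therefore at most $(1+O(\eps))C^*+Ks$. If $n\ge K/\eps$, the last term
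is at most $\eps C^*$. Otherwise, we try all server orders. The number of programs and
their dimensions depend only on $\eps$, so the running time is $f(\eps)$ times a fixed
polynomial.
\end{proof}

By the strong NP-completeness result of \citet{hw2026a}, this scheme cannot be made
fully polynomial unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}
\label{sec:conclusion}

With a common server time, two machines admit arbitrarily good approximation, because
each job can be rounded safely in one direction. A third machine allows schedules to
enforce exact equations among processing times. For fixed $m\ge3$, these equations do
not obstruct a PTAS when $s=o(n)$, but they exclude one, unless
$\mathrm P=\mathrm{NP}$, when $s$ may be as large as $n^\theta$ with $\theta>1$.
Job-dependent loading and unloading times exclude a PTAS on two machines under the same
assumption. We have not tried to optimise the constants, and the schemes are not
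intended for practical use.

Four cases are not decided by our results. The first is the boundary $s=\Theta(n)$ for
$m\ge3$. The second is the unit-time problem with $m$ part of the input, which contains
the unit coupled-task problem. The third is the two-machine problem with job-dependent
times $s_j=t_j$. Finally, we do not answer the question of \citet{hw2026a} whether the
two-machine problem with fixed $s$ has an exact pseudo-polynomial algorithm.

\appendix

\section{Proof of the numerical matching gap}
\label{app:nm}

We prove Lemma~\ref{lem:nm} with $\gamma=\gamma_0/9$, starting from an instance as in
Proposition~\ref{prop:petrank}. We first construct items and targets that are vectors,
and then encode them as small integers. The use of one marked and several unmarked
copies of each element follows \citet{gj1979}.

\subsection{A vector instance}

Let $\mathbf u_1,\ldots,\mathbf u_5$ be the unit vectors of $\mathbb Z^5$. Identify the
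$k$-th element of $V_i$ with the vector $v=k\mathbf u_i$. Its marked copy is
\[
v'=v+\alpha_i\mathbf u_4,\qquad(\alpha_1,\alpha_2,\alpha_3)=(1,1,-2).
\]
The targets consist of one copy of $v'$ and $d_v-1$ copies of $v$ for every element
$v$. There are $3N$ targets.

For the $\tau$-th triple $(v_1,v_2,v_3)$, define six items by $w_1=\tau\mathbf u_5$ and
\[
w_1+w_2=v_1',\quad w_2+w_3=v_2,\quad w_3+w_4=v_3',\quad
w_4+w_5=v_1,\quad w_5+w_6=v_2'.
\]
Since $\alpha_1+\alpha_2+\alpha_3=0$, we also have $w_6+w_1=v_3$. We regard the six
items as a cycle. The sums on any three consecutive edges come from three different
sets $V_i$.

The fifth coordinate of $w_l$ is $\tau$ for odd $l$ and $-\tau$ for even $l$. Two items
at distance two on a cycle differ by the difference of two consecutive edge sums, which
is non-zero. Hence all $6N$ items are distinct.

Every target has fifth coordinate zero. So the items of a sum belong to the same triple
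and have indices of different parity. The sum of two opposite items is an alternating
sum of three consecutive edge sums, and its first three coordinates are all non-zero.
It is therefore not a target. Thus every sum uses an edge of a cycle. If disjoint sums
cover all six items of a triple, they use either $v_1',v_2',v_3'$ or $v_1,v_2,v_3$.

Given a matching of size $q$, use the marked targets for its triples and the unmarked
targets for all other triples. This gives $3N$ disjoint sums.

Suppose instead that every matching has size at most $(1-\gamma_0)q$, and consider any
set of disjoint sums. The triples that are fully covered with marked targets form a
matching. At most $N-q$ triples are fully covered with unmarked targets, because $V_1$
has only $N-q$ of these. Hence at least $\gamma_0q\ge\gamma_0N/3$ triples are not fully
covered, and each of them contributes at most two sums. The number of sums is at most
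$3N-\gamma_0N/3=(1-\gamma)3N$.

\subsection{Encoding by small integers}

All coordinates of items and targets have absolute value at most $4N$. Put $R=13N$, and
define the linear map
\[
\phi(\xi)=\sum_{i=1}^5\xi_iR^{i-1}.
\]
It does not vanish on any non-zero integer vector whose coordinates have absolute value
less than $R$. Thus $\phi$ is injective on items, and
$\phi(w)+\phi(\tilde w)=\phi(z)$ holds for items $w,\tilde w$ and a target $z$ only if
$w+\tilde w=z$. Moreover, $|\phi|<R^5/3$ on all items and targets.

Choose $\delta>0$ such that $\rho=(1-\delta)\theta-1>0$. By \citet{behrend1946}, for
every sufficiently large $M$ there is a set $\mathcal B\subseteq\{1,\ldots,M\}$ with
$|\mathcal B|\ge M^{1-\delta}$ in which $\beta_1+\beta_2=2\beta_3$ implies
$\beta_1=\beta_2=\beta_3$. His construction takes time polynomial in $M$. Take the least
sufficiently large $M$ with $M^\rho\ge3DR^5$; it is polynomial in $N$.

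For each $\beta\in\mathcal B$, make a copy of the vector instance. In this copy, an item
$w$ becomes $\beta R^5+\phi(w)$, and a target $z$ becomes $2\beta R^5+\phi(z)$. All
these integers are positive, and all items are distinct. A sum with items from the
copies $\beta_1,\beta_2$ and a target from the copy $\beta_3$ satisfies
\[
|\beta_1+\beta_2-2\beta_3|\,R^5<R^5.
\]
Hence $\beta_1=\beta_2=\beta_3$, and it corresponds to a sum of the vector instance.

The new instance has $r=3N|\mathcal B|$ targets. It has $r$ disjoint sums in the first
case of Proposition~\ref{prop:petrank}, and at most $(1-\gamma)r$ in the second.
Finally, every number is at most
\[
3MR^5\le M^{1+\rho}/D\le r^\theta/D.
\]
This proves Lemma~\ref{lem:nm}. \qed

\end{document}
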